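\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}

\title{The Sample Complexity of the Multi-Pass Coin Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The coin problem, in which one decides from independent flips whether a coin has bias $\eps$ or $-\eps$, is a basic model of inference with limited memory. Most previous work concerns tests that read the data once. We determine the trade-off between samples, memory and confidence for every fixed number $p$ of passes. With $S$ memory states and error probability $\delta$, the sample complexity is
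\[
\frac{\ln(1/\delta)}{\eps^2}+\frac{\ln^2(1/\delta)}{\eps^3S^p}
\]
up to subpolynomial factors, provided that $S$ is at least an arbitrarily small power of $\ln(1/\delta)/\eps$. To this accuracy, $p$ passes with $m$ bits of memory are as powerful as one pass with $pm$ bits.
\end{abstract}

\section{Introduction} \label{sec:intro}

Hypothesis testing with finite memory is one of the oldest models of learning under resource constraints. It goes back to \citet{cover1969} and \citet{hellman1970}, and is surveyed in \citet{berg2023}. When the update rule may depend on time, the test is a branching program, and testing the bias of a coin is known as the coin problem \citep{brody2010,steinberger2013,cohen2014}. For one pass over $n$ flips, $\Omega(\log n)$ bits of memory are needed at bias $n^{-1/2}$ \citep{bgw2020}, and the threshold at which this many bits become necessary is bias $n^{-1/3}$ \citep{bgz2021}. Memory also limits confidence. With one bit of memory and finite Kullback--Leibler divergences, the error is at least $\exp(-n^{1/2+o(1)})$ \citep{tay2008}. Related one-pass bounds hold for worst-case approximate counting \citep{wang2024} and for Gaussian means \citep{wu2026}.

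Less is known when the data can be read again. The closest result is due to \citet{multipass2024}, who show that a constant number of passes still requires $\Omega(\log n)$ bits to compute the majority of $n$ uniform bits. This corresponds to bias of order $n^{-1/2}$. A bound on the number of bits up to a constant factor leaves the number of states undetermined up to a power. To our knowledge, it has remained open how many samples an additional pass saves, and how much it can reduce the error.

In this work, we answer both questions for every fixed number of passes, with upper and lower bounds whose exponents match in the bias, the memory and the confidence. The main difficulty is the lower bound at high confidence. There we must rule out tests that use early passes to select a later computation suited to the particular, possibly very atypical, sample.

\section{Mathematical setting} \label{sec:setting}

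The data are independent bits $x_1,\dots,x_n\in\{-1,+1\}$. They have mean $-\eps$ under the hypothesis $P$ and mean $\eps$ under the hypothesis $Q$, where $0<\eps\le1/2$. We use $P$ and $Q$ for these laws on any number of bits, and write $[S]=\{1,\dots,S\}$.

A \textit{$p$-pass test with $S\ge2$ states} consists of an initial state $c_1\in[S]$, update maps
\[
f_{j,t}:[S]\times\{-1,+1\}\to[S],\qquad j\in[p],\ t\in[n],
\]
and an output map $[S]\to\{-1,+1\}$. In pass $j$, the test reads the bits in order and replaces its state $s$ by $f_{j,t}(s,x_t)$. Each pass starts in the state where the previous one ended. As usual for branching programs, the indices $j$ and $t$ are not charged to the memory. The maps may also depend on a free random seed, independent of the data. The error of the test is
\[
\tfrac12\big(P(\text{output}=+1)+Q(\text{output}=-1)\big).
\]
Some value of the seed does at least as well as the average, so lower bounds only need to consider deterministic tests.

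For $0<\delta\le1/3$, let $n_p(\eps,\delta,S)$ be the least $n$ for which error at most $\delta$ is attainable, or $\infty$ if there is none. Throughout, we write
\[
h=\ln(1/\delta),\qquad \lambda=h/\eps,\qquad W=S^p.
\]
Note that $h\ge\ln3>1$ and $\lambda>2$. The total variation distance between $P$ and $Q$ is at most $\sqrt{1-(1-\eps^2)^n}$, by the Bhattacharyya bound. Error at most $\delta$ therefore requires $(1-\eps^2)^n\le4\delta(1-\delta)\le e^{-h/10}$. Since $-\ln(1-\eps^2)\le2\eps^2$, we obtain the classical bound
\begin{equation} \label{eq:classical}
n_p(\eps,\delta,S)\ge\frac{h}{20\eps^2}.
\end{equation}

A \textit{read-once program} of length $L$ is a graph with layers $0,\dots,L$ and a start node $v_0$ in layer $0$. Every node $v$ outside the last layer has successors $v^+$ and $v^-$ in the next layer, so that $L$ bits determine a path $v_0,\dots,v_L$. The \textit{size} is the number of non-final nodes, and the \textit{width} is the size of the largest layer. The program \textit{decides} the events of the form $\{v_L\in F\}$.

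A \textit{source} is a law on bits under which the conditional mean of each bit, given the earlier bits, lies in $[-\eps,\eps]$. These are the Santha--Vazirani sources, which were studied for the coin problem by \citet{cohen2014}. Both $P$ and $Q$ are sources.

\section{Our Approach} \label{sec:approach}

Fix a deterministic test. If the starting states of all passes were known, the passes could be run side by side. The \textit{product program} does this: it has the state set $[S]^p$ in every layer and updates coordinate $j$ with $f_{j,t}$. It is read-once and has width $W$. We arrange the possible starting states in a tree.

\begin{definition}
A \textit{guess} is a sequence $u=(c_1,\dots,c_j)$ of states with $1\le j\le p$, whose first entry is the initial state. It is \textit{complete} if $j=p$. Guesses form a tree under extension, with root $(c_1)$. An \textit{assignment} is a map $a$ from guesses to $[S]$. For a complete guess $u$, put
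\[
a[u]=\big(a(c_1),\,a(c_1,c_2),\,\dots,\,a(c_1,\dots,c_p)\big)\in[S]^p.
\]
For an interval $I$ of positions and assignments $a,a'$, let $E_I(u;a,a')$ be the event that the bits in $I$ move the product program from $a[u]$ to $a'[u]$.
\end{definition}

The initial assignment is $a^{\rm in}(c_1,\dots,c_j)=c_j$. Given any assignment $a'$, define a complete guess $u^*$ recursively by $c_{j+1}=a'(c_1,\dots,c_j)$. By induction on $j$, on the event $E_{[n]}(u^*;a^{\rm in},a')$ the test really does start pass $j$ in state $c_j$, and it finishes in state $a'(u^*)$. Thus
\begin{equation} \label{eq:constant}
\text{the output is constant on }E_{[n]}(u^*;a^{\rm in},a').
\end{equation}
To bound the error from below, it suffices to find one assignment $a'$ for which the events of \textit{all} complete guesses are reasonably likely under both hypotheses.

For a single guess, we draw bits from $Q$ and switch to $P$ at a few nodes. This steers the program to a final state that is likely under $P$. Each switch costs relative entropy
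\begin{equation} \label{eq:kl}
\eps\ln\frac{1+\eps}{1-\eps}\le3\eps^2.
\end{equation}
The next definition records a steering rule together with a bound on its remaining cost.

\begin{definition}
A \textit{guard} on a read-once program consists of a set $\cC$ of non-final nodes and a function $\phi\ge0$ on the nodes such that, at every non-final node $v$,
\begin{equation} \label{eq:guard}
3\eps^2\ind\{v\in\cC\}+\frac{1+\theta}{2}\phi(v^+)+\frac{1-\theta}{2}\phi(v^-)\le\phi(v).
\end{equation}
The inequality is required for $\theta=-\eps$ if $v\in\cC$, and for all $\theta\in[-\eps,\eps]$ otherwise.
\end{definition}

Several guards can be obeyed at once, and their costs add. Guarding every complete guess would multiply the cost by $S^{p-1}$, and would give a bound with $S^{2p-1}$ in place of $S^p$. We instead guard a small set of guesses in each interval. A hitting-set argument then combines the resulting assignments into one that serves every guess in all but a few subintervals, and we repeat this across time scales.

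Several ingredients have precedents. The probabilities of visiting the nodes of a program form an absolute probability sequence \citep{kolmogoroff1936}. \citet{mustafin2025} weight one-step variances by such a sequence to obtain an exact dissipation identity for Value Iteration, and \eqref{eq:dissipation} below is a relative-entropy form of that identity. Comparing a second moment with the distance between two independent copies, to obtain a cubic bound, is an idea of \citet{paterson2009}. Choosing a sparse level follows the length--width argument of \citet{moore1956}. Reweighted hitting sets appear in \citet{bronnimann1995}, and related covering arguments are used for the missing item problem by \citet{stoeckl2023}.

\section{Main result} \label{sec:main}

\begin{theorem} \label{thm:main}
For every $p\ge1$ and $\eta>0$ there is a constant $C=C(p,\eta)$ with the following property. For all $0<\eps\le1/2$, $0<\delta\le1/3$ and $S\ge2$,
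\begin{equation} \label{eq:lower}
n_p(\eps,\delta,S)\ge\frac1C\left(\frac{h}{\eps^2}+\lambda^{-\eta}\frac{h^2}{\eps^3S^p}\right).
\end{equation}
If in addition $S\ge C\lambda^\eta$, then
\begin{equation} \label{eq:upper}
n_p(\eps,\delta,S)\le C\left(\frac{h}{\eps^2}+\lambda^{\eta}\frac{h^2}{\eps^3S^p}\right),
\end{equation}
and this bound is attained by a deterministic test.
\end{theorem}

At constant error, the loss in the lower bound is only logarithmic, and the number of passes need not be fixed.

\begin{theorem} \label{thm:constant}
For all $p\ge1$, $S\ge2$ and $0<\eps\le1/2$,
\[
n_p(\eps,1/3,S)\ge\frac{10^{-7}}{\eps^3S^p\ln^2(7S^p)}.
\]
\end{theorem}

These theorems give the leading constant of the memory in bits. They also give the rate at which the error decays for general observations, for which tests are defined as in Section \ref{sec:setting}.

\begin{corollary} \label{cor:main}
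Fix $p\ge1$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For $1/3<\kappa<1/2$, the least memory with which $p$ passes over $n$ flips of bias $n^{-\kappa}$ attain error $1/3$ is
\[
\log_2S=\left(\frac{3\kappa-1}{p}+o(1)\right)\log_2n.
\]
\item[(ii)] Let $\mu\ne\nu$ be distributions whose likelihood ratio is bounded away from $0$ and $\infty$, and let $0<\sigma\le1/p$. The least error of a $p$-pass test between $\mu$ and $\nu$ with $n$ samples and $\lceil n^\sigma\rceil$ states is
\[
\exp\left(-n^{(1+p\sigma)/2+o(1)}\right).
\]
\end{enumerate}
\end{corollary}

\section{Proofs} \label{sec:proofs}

This section proves the lower bounds. We begin with three lemmas about read-once programs.

\begin{lemma} \label{lem:spread}
Let $(v_t)$ and $(v'_t)$ be independent paths of a read-once program of length $L$, drawn from the same law on bits. Let $X$ be a real function on the nodes that are visited with positive probability, and put $d_t=\E[X(v_{t+1})-X(v_t)\mid x_1,\dots,x_t]$. Then
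\[
\sum_{t<L}\E\Big[\ind\{v_t=v'_t\}\,|X(v_{t+1})-X(v'_{t+1})|\Big]
\le\E|X(v_L)-X(v'_L)|+2\sum_{t<L}\E|d_t|.
\]
\end{lemma}
\begin{proof}
Let $Z_t=|X(v_t)-X(v'_t)|$ and condition on both histories up to time $t$. If $v_t\ne v'_t$, Jensen's inequality shows that the conditional mean of $Z_{t+1}$ is at least $Z_t-|d_t|-|d'_t|$. If $v_t=v'_t$, then $Z_t=0$. Hence
\[
\E Z_{t+1}\ge\E Z_t-2\E|d_t|+\E\big[\ind\{v_t=v'_t\}Z_{t+1}\big].
\]
Summing over $t$ and using $Z_0=0$ gives the claim.
\end{proof}

\begin{lemma} \label{lem:cube}
Let $E$ be a non-empty event decided by a read-once program of size $N$. For every source $R$,
\[
\Big(\ln\frac1{P(E)}\Big)^{1/3}\le\Big(\ln\frac1{R(E)}\Big)^{1/3}+7\eps N^{1/3}.
\]
\end{lemma}
\begin{proof}
We may assume that $E$ is not the whole space. By backward induction, $R(E)$ is maximized by a source whose conditional mean is a function $\theta_v$ of the current node, so we take $R$ of this form. For $z\in[0,1]$, let the bit read at $v$ be $+1$ with probability
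\[
q_v=\tfrac12\big(1-\eps+z(\theta_v+\eps)\big)\in[1/4,3/4].
\]
These laws interpolate between $P$ and $R$, and $|dq_v/dz|\le\eps$. Let $V(v)$ be the probability of $E$ starting from $v$, and let $\ell(z)=-\ln V(v_0)\in(0,\infty)$.

Fix $z$ and condition on $E$. The path is again a Markov chain, and at $v$ it reads $+1$ with probability $\pi_v=q_vV(v^+)/V(v)$. Let $m_v$ be the probability that this chain visits $v$, and put
\[
\Delta_v=|\pi_v-q_v|=q_v(1-q_v)\frac{|V(v^+)-V(v^-)|}{V(v)}.
\]
All sums below are over non-final nodes with $m_v>0$. Differentiating one node at a time gives
\begin{equation} \label{eq:derivative}
|\ell'(z)|=\Big|\sum_vm_v\frac{dq_v}{dz}\,\frac{V(v^+)-V(v^-)}{V(v)}\Big|\le\frac{16}{3}\eps\sum_vm_v\Delta_v.
\end{equation}

Along the conditioned chain, $X=\ln V$ starts at $-\ell$ and ends at $0$. Its drift at $v$ is the binary relative entropy $\KL(\pi_v\|q_v)\ge0$. Summing the drifts and applying Pinsker's inequality,
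\begin{equation} \label{eq:dissipation}
\ell=\sum_vm_v\KL(\pi_v\|q_v)\ge2\sum_vm_v\Delta_v^2.
\end{equation}
If $\Delta_v\le1/8$, then $\pi_v\in[1/8,7/8]$, so two independent copies at $v$ read different bits with probability at least $7/32$. Moreover,
\[
|X(v^+)-X(v^-)|=\Big|\ln\frac{\pi_v}{1-\pi_v}-\ln\frac{q_v}{1-q_v}\Big|\ge4\Delta_v.
\]
Lemma \ref{lem:spread} therefore gives $\frac78\sum_{\Delta_v\le1/8}m_v^2\Delta_v\le2\ell$. By H\"older's inequality,
\[
\sum_{\Delta_v\le1/8}m_v\Delta_v
=\sum_{\Delta_v\le1/8}(m_v\Delta_v^2)^{1/3}(m_v^2\Delta_v)^{1/3}
\le(8/7)^{1/3}\ell^{2/3}N^{1/3}.
\]
The remaining nodes contribute at most $4\ell$ by \eqref{eq:dissipation}, and also at most $N$, hence at most $(4\ell)^{2/3}N^{1/3}$. Substituting in \eqref{eq:derivative} yields $|\ell'|\le21\eps\ell^{2/3}N^{1/3}$. Thus $|(\ell^{1/3})'|\le7\eps N^{1/3}$, and we integrate over $z$.
\end{proof}

The next lemma shows that an event of small probability under $P$ can be avoided cheaply, whatever a source does at the nodes outside $\cC$.

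\begin{lemma} \label{lem:guard}
Consider a read-once program of size $N\ge1$. Let $\Lambda\ge1$ and $b\ge w\ge\ln(4\Lambda N^2)$, and let $F$ be a set of final nodes reached with probability at most $e^{-b}$ under $P$. Then there is a guard with $\phi=\Lambda$ on $F$ and
\[
\phi(v_0)\le7+90\,\eps^3Nw/b.
\]
\end{lemma}
\begin{proof}
Let $V(v)$ be the probability under $P$ of reaching $F$ from $v$. The sets
\[
\{v\text{ non-final}:e^{-(i+1)w}<V(v)<e^{-iw}\},\qquad 0\le i<\lfloor b/w\rfloor,
\]
are disjoint. One of them, say $\cB$ with index $i$, has $M\le2Nw/b$ elements. Define
\[
X(v)=\min\{1,e^{iw}V(v)\},\qquad D_v=|X(v^+)-X(v^-)|,\qquad\tau=Ne^{-w},
\]
and let $\cC=\{v\in\cB:D_v\ge\tau\}$. We have $X=1$ on $F$ and $X(v_0)\le e^{-w}\le\tau$.

Set $\phi=\Lambda\ind_F$ on the last layer. Going backwards, define $\phi(v)$ as the maximum of the left side of \eqref{eq:guard} over the permitted $\theta$. This is a guard. Consider the source that uses a maximizing $\theta$ at every node, and let $m_v$ be its probability of visiting $v$. Then
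\begin{equation} \label{eq:phi}
\phi(v_0)=3\eps^2\sum_{v\in\cC}m_v+\Lambda\Pr(v_L\in F).
\end{equation}

Let $G_+$ and $G_-$ be the expected sums of the positive and negative parts of the drifts of $X$ under this source, and put $\Gamma=\sum_vm_v^2D_v$. Under $P$, the process $X(v_t)$ is a concave function of a martingale, so its drift is non-positive. Under our source, the drift at $v$ is therefore at most $\eps D_v$. It is non-positive if $v\in\cC$ or $X(v)=1$. If $X(v)\le e^{-w}$, then $D_v\le4e^{-w}$, because $V(v^\pm)\le4V(v)$. All other non-final nodes belong to $\cB\setminus\cC$. Consequently,
\begin{equation} \label{eq:drift}
G_+\le4\eps\tau+\eps\sum_{v\in\cB\setminus\cC}m_vD_v\le2\tau+\eps\sqrt{\Gamma\tau M},
\end{equation}
where the last step is the Cauchy--Schwarz inequality.

Two independent copies of a source read different bits with conditional probability at least $3/8$. Since $X\ge0$ and $\E X(v_L)=X(v_0)+G_+-G_-$, Lemma \ref{lem:spread} gives
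\[
\tfrac38\Gamma\le2\E X(v_L)+2(G_++G_-)=2X(v_0)+4G_+.
\]
Together with \eqref{eq:drift}, this yields $\Gamma\le27\tau+11\eps\sqrt{\Gamma\tau M}$, and hence $\Gamma\le\tau(54+121\eps^2M)$. Because $D_v\ge\tau$ on $\cC$,
\[
\sum_{v\in\cC}m_v\le\sqrt{M\Gamma/\tau}\le8\sqrt M+11\eps M\le\frac4\eps+15\eps M.
\]
The first inequality in \eqref{eq:drift} also gives
\[
\Pr(v_L\in F)\le\E X(v_L)\le\tau+G_+\le3\tau+\eps\tau N\le4N^2e^{-w}\le1/\Lambda.
\]
Substituting in \eqref{eq:phi}, we get $\phi(v_0)\le12\eps+45\eps^3M+1\le7+90\eps^3Nw/b$.
\end{proof}

At constant error, it is enough to look at a single guess.

\begin{proof}[Proof of Theorem \ref{thm:constant}]
For a complete guess $u$, let $E_u$ be the event that the passes start in the states listed in $u$ and the output is $+1$. The product program started at $u$ decides $E_u$ and has size $nW$. There are at most $W$ such events, and they partition the event that the output is $+1$. If the error is at most $1/3$, then $\sum_u(Q(E_u)-P(E_u))\ge1/3$. Some $u$ therefore satisfies
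\[
Q(E_u)-\tfrac76P(E_u)\ge\frac1{6W}.
\]
For this $u$, we have $\ell:=-\ln Q(E_u)\le\ln(6W)$ and $-\ln P(E_u)\ge\ell+\ln(7/6)$. By Lemma \ref{lem:cube} with $R=Q$,
\[
7\eps(nW)^{1/3}\ge\big(\ell+\ln(7/6)\big)^{1/3}-\ell^{1/3}\ge\frac{\ln(7/6)}{3\ln^{2/3}(7W)}.
\]
Cubing proves the theorem.
\end{proof}

We now treat all guesses at once. Fix integers $K\ge2$ and $D,L,\Lambda\ge1$, and suppose that $n=K^DL$. For $0\le d\le D$, split $[n]$ into consecutive intervals of length $K^dL$, which we call the intervals of \textit{height} $d$. Put
\begin{equation} \label{eq:parameters}
\begin{gathered}
w=\ln(1000\Lambda n^2W^2),\qquad k=\lceil Kw\rceil,\qquad b=w(1+\eps^3LW),\\
\alpha_d=K^d\big(w+100d(Dk)^{p-1}\big),\qquad\beta_{d,r}=1400\,bK^rw^d.
\end{gathered}
\end{equation}

A \textit{subtree} $\cT$ is a set of guesses that contains the root and is closed under taking prefixes. For a complete guess $u$, let $r_\cT(u)$ be the number of its prefixes, including $u$ itself, that lie outside $\cT$.

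A \textit{potential for $(I,\cT)$} is a finite family of guards $(\cC_g,\phi_g)$. Each guard $g$ is defined on the product program over some interval containing $I$, and is attached to a complete guess $u_g\in\cT$. The value of the potential at an assignment is
\[
\Phi(a)=\sum_g\phi_g(a[u_g]).
\]
Here $a[u_g]$ is regarded as a node in the layer at which $a$ is used, which will be clear from the context. The value $\Phi(a)$ depends only on the restriction of $a$ to $\cT$.

\begin{lemma} \label{lem:assignment}
Let $I$ be an interval of height $d$, and let $\cT$ be a subtree in which each guess has at most $(D-d)k$ children. Let $\Phi$ be a potential for $(I,\cT)$, and let $a$ be an assignment at the beginning of $I$ with $\Phi(a)+\alpha_d<\Lambda$. Then there is an assignment $a'$ at the end of $I$ such that, for every complete guess $u$,
\begin{align}
-\ln Q\big(E_I(u;a,a')\big)+\Phi(a')&\le\Phi(a)+\alpha_d, \label{eq:Qcost}\\
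-\ln P\big(E_I(u;a,a')\big)&\le\beta_{d,r_\cT(u)}. \label{eq:Pcost}
\end{align}
\end{lemma}
\begin{proof}
We use induction on $d$.

\textbf{Height zero.} For a string $x$ on $I$, define the assignment $a^x$ as follows. For a guess $v$ of length $j$, let $a^x(v)$ be the state that pass $j$ reaches from $a(v)$ after reading $x$. Let $R$ be the source that uses mean $-\eps$ whenever, for some guard $g$, the path started at $a[u_g]$ is in $\cC_g$, and uses mean $\eps$ otherwise. Put
\[
\psi(x)=\ln\frac{R(x)}{Q(x)}+\Phi(a^x).
\]
The chain rule for relative entropy, \eqref{eq:kl} and \eqref{eq:guard} give $\E_R\psi\le\Phi(a)$. The negative part of $\psi$ is at most $Q/R$, whose mean under $R$ is $1$. Markov's inequality, applied to the positive part, then gives
\[
R\big(\psi<\Phi(a)+2\big)\ge\frac1{\Phi(a)+2}\ge\frac1{3\Lambda}.
\]
Since $|\ln(R/Q)|\le L\ln3$, the integer part of $\ln(R/Q)$ takes at most $5L$ values. Hence there are an integer $y$ and a set $G$ with $R(G)\ge1/(15L\Lambda)$ such that
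\[
\ln\frac{R(x)}{Q(x)}<y+1\quad\text{and}\quad\Phi(a^x)<\Phi(a)+2-y\qquad\text{for all }x\in G.
\]
There are at most $W^2$ sets of the form $\{x\in G:a^x[u]=s\}$, with $u$ a complete guess and $s\in[S]^p$. Those with $R$-measure below $R(G)/(2W^2)$ do not cover $G$. Choose $x\in G$ outside all of them, and set $a'=a^x$. For every complete $u$, the event $E=E_I(u;a,a')$ then satisfies
\[
R(E\cap G)\ge\frac1{30L\Lambda W^2}\ge e^{3-w}.
\]
It follows that $Q(E)\ge e^{2-w-y}$, which proves \eqref{eq:Qcost} with $\alpha_0=w$. Lemma \ref{lem:cube} gives
\[
-\ln P(E)\le\big(w^{1/3}+7\eps(LW)^{1/3}\big)^3\le4w+1372\eps^3LW\le1400b,
\]
which proves \eqref{eq:Pcost}.

\textbf{Adding guards.} Now let $d\ge1$. For each complete guess $u\in\cT$, consider the product program over $I$ started at $a[u]$. Its size is $K^dLW\le nW$. Let $F_u$ be the set of final states whose probability under $P$ is less than $e^{-b}/W$, so that $F_u$ has probability at most $e^{-b}$. Lemma \ref{lem:guard} supplies a guard that equals $\Lambda$ on $F_u$ and has initial value at most $7+90K^d\le97K^d$. Attach this guard to $u$, and let $\Psi$ be the potential consisting of the old and new guards. The subtree $\cT$ has at most $(Dk)^{p-1}$ complete guesses, so \eqref{eq:parameters} implies
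\begin{equation} \label{eq:budget}
\Psi(a)+K(\alpha_{d-1}+1)\le\Phi(a)+\alpha_d<\Lambda.
\end{equation}

Let $I_1,\dots,I_K$ be the subintervals of $I$ of height $d-1$, in order. Call a guess an \textit{exit} if it lies outside $\cT$ and its parent lies in $\cT$. Every guess outside $\cT$ has exactly one exit among its prefixes. Starting from $a_0=a$, we will construct assignments $a_1,\dots,a_K$ and declare some exits \textit{missed} in each $I_i$. Writing $E_i(u)=E_{I_i}(u;a_{i-1},a_i)$, the construction will have three properties.
\begin{enumerate}
\item[(a)] For every complete $u$, we have $-\ln Q(E_i(u))+\Psi(a_i)\le\Psi(a_{i-1})+\alpha_{d-1}+1$.
\item[(b)] Let $u\notin\cT$ be complete and let $r=r_\cT(u)$. Then $-\ln P(E_i(u))$ is at most $\beta_{d-1,r}$ if the exit of $u$ is missed in $I_i$, and at most $\beta_{d-1,r-1}$ otherwise.
\item[(c)] Every exit is missed in at most $\log_2(eS)$ subintervals.
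\end{enumerate}

\textbf{Constructing $a_i$.} An \textit{extension} of $\cT$ is a subtree obtained by adding at most $k$ children to each incomplete guess of $\cT$. By \eqref{eq:budget} and property (a) for the earlier subintervals, $\Psi(a_{i-1})+\alpha_{d-1}<\Lambda$. The induction hypothesis thus applies to $I_i$, $\Psi$, $a_{i-1}$ and any extension $\cT'$. Fix one resulting assignment $a^{\cT'}$ for each $\cT'$. By \eqref{eq:Qcost}, $0\le\Psi(a^{\cT'})<\Lambda$.

For an incomplete guess $v\in\cT$, the \textit{type of $\cT'$ at $v$} consists of the values of $a^{\cT'}$ on the prefixes of $v$, including $v$, together with the integer $\lfloor\Psi(a^{\cT'})\rfloor$. There are at most $W\Lambda$ types at $v$. For each type $\xi$, let $M(v,\xi)$ be the set of exits with parent $v$ that belong to no extension whose type at $v$ is $\xi$.

Give an exit the weight $2^m$, where $m$ is the number of earlier subintervals in which it was missed. Call $M(v,\xi)$ \textit{heavy} if it carries more than a fraction $1/K$ of the weight of the exits with parent $v$. If we draw $k$ of these exits independently, in proportion to their weights, then we avoid a given heavy set with probability at most $e^{-k/K}<1/(W\Lambda)$. So for each $v$, some set of at most $k$ exits meets every heavy $M(v,\xi)$. Let $\cT^*$ be the extension obtained by adding these sets, and let $\xi_v$ be its type at $v$.

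Declare the exits in the sets $M(v,\xi_v)$ missed in $I_i$. By its definition, $M(v,\xi_v)$ is disjoint from $\cT^*$, so it is not heavy. The total weight of the exits with parent $v$ therefore grows by a factor of at most $1+1/K$ in each subinterval. It starts at no more than $S$ and never exceeds $eS$, which proves (c).

For each exit $z$ with parent $v$, choose an extension $\cT_z$ as follows. If $z$ is missed, take $\cT_z=\cT^*$. Otherwise, take an extension that contains $z$ and has type $\xi_v$ at $v$. Define
\[
a_i=a^{\cT^*}\ \text{on }\cT,\qquad a_i=a^{\cT_z}\ \text{on the exit }z\text{ and all its descendants}.
\]
All guards of $\Psi$ are attached to guesses in $\cT$, so $\Psi(a_i)=\Psi(a^{\cT^*})$. For complete $u\in\cT$, property (a) is now immediate from the induction hypothesis for $\cT^*$.

Let $u$ be a complete guess with exit $z$. The extensions $\cT_z$ and $\cT^*$ have the same type at the parent of $z$. Hence
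\[
a_i[u]=a^{\cT_z}[u]\qquad\text{and}\qquad\Psi(a_i)\le\Psi(a^{\cT_z})+1.
\]
Also, $r_{\cT_z}(u)$ equals $r_\cT(u)$ if $z$ is missed, and $r_\cT(u)-1$ otherwise. The induction hypothesis for $\cT_z$ gives (a) and (b).

\textbf{Combining the subintervals.} Set $a'=a_K$. The event $E_I(u;a,a')$ contains the intersection of $E_1(u),\dots,E_K(u)$, and these events are independent under both $P$ and $Q$. Summing (a) and using \eqref{eq:budget}, we obtain
\[
-\ln Q\big(E_I(u;a,a')\big)+\Psi(a')\le\Phi(a)+\alpha_d<\Lambda.
\]
Since $\Psi\ge\Phi$, this proves \eqref{eq:Qcost}. It also shows that $\Psi(a')<\Lambda$. For complete $u\in\cT$, it follows that $a'[u]\notin F_u$, and so
\[
-\ln P\big(E_I(u;a,a')\big)\le b+\ln W\le\beta_{d,0}.
\]
For complete $u\notin\cT$ with $r=r_\cT(u)$, properties (b) and (c) give
\[
-\ln P\big(E_I(u;a,a')\big)\le K\beta_{d-1,r-1}+\log_2(eS)\,\beta_{d-1,r}\le\beta_{d,r},
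\]
because $1+\log_2(eS)\le w$. This proves \eqref{eq:Pcost}.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Consider a deterministic test with $n_0$ samples and error at most $\delta$. By \eqref{eq:classical}, it suffices to bound $n_0$ from below by a constant multiple of the second term in \eqref{eq:lower}. This follows from \eqref{eq:classical} if $W>\lambda$, and is immediate if $n_0>\lambda^3$. So assume $W\le\lambda$ and $n_0\le\lambda^3$. Put
\[
\gamma=\frac{\eta}{2p+3},\qquad K=\lceil\lambda^\gamma\rceil,\qquad\Lambda=\lceil\lambda\rceil.
\]
All constants below depend only on $p$ and $\eta$.

Let $D$ be any integer with $1\le D\le1/\gamma$ and $K^D\le n_0$. Pad the test with ignored samples to length $n=K^DL$, where $L=\lceil n_0/K^D\rceil\le2n_0/K^D$. In \eqref{eq:parameters} we then have $w=O(\ln\lambda)$, and every fixed power of $\ln\lambda$ is $O(K)$. Hence there is a constant $A\ge1$, the same for all such $D$, with
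\begin{equation} \label{eq:costs}
\alpha_D\le AK^{D+p},\qquad\beta_{D,p-1}\le AK^p\Big(1+\frac{2\eps^3n_0W}{K^D}\Big).
\end{equation}

If $h<10AK^{p+1}$, then Theorem \ref{thm:constant} and the bound $\ln^2(7W)=O(K)$ give $n_0\ge c\,h^2/(\eps^3WK^{2p+3})$ for a constant $c>0$.

Otherwise, let $D\ge1$ be the largest integer with $AK^{D+p}\le h/10$. Then $K^D\le h/10\le n_0$ by \eqref{eq:classical}, and $K^D\le\lambda$ implies $D\le1/\gamma$. Thus \eqref{eq:costs} holds, and $\alpha_D\le h/10<\Lambda$. Apply Lemma \ref{lem:assignment} to $I=[n]$ and $a=a^{\rm in}$, with $\cT$ consisting of the root and with no guards. By \eqref{eq:constant}, the output is constant on an event $E$ that satisfies
\[
Q(E)\ge e^{-h/10}>2\delta,\qquad P(E)\ge e^{-\beta_{D,p-1}}.
\]
The first inequality forces the output on $E$ to be $+1$. Therefore $P(E)\le2\delta$, and $\beta_{D,p-1}\ge h-\ln2\ge h/3$. Since $AK^p\le h/10$ and $K^D>h/(10AK^{p+1})$, the second bound in \eqref{eq:costs} gives
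\[
\eps^3n_0W\ge\frac{hK^D}{10AK^p}\ge\frac{h^2}{100A^2K^{2p+1}}.
\]
In both cases, \eqref{eq:lower} follows from $K^{2p+3}=O(\lambda^\eta)$.
\end{proof}

\section{Construction of a matching test} \label{sec:upper}

Our test turns blocks of flips into more reliable bits, using little memory. It recomputes the same bits in every pass and counts them modulo a different prime each time. The first step follows the stack-free recursive amplification of \citet{bgz2021}. The second follows the use of Chinese remaindering for threshold functions by \citet{sinha1997}. We prove the forms that we need.

An \textit{amplifier} is a read-once program with an output in $\{-1,+1\}$ whose mean is $\theta>0$ under $Q$ and $-\theta$ under $P$. We call $\theta$ its \textit{bias} and $s=-\ln(1-\theta)\ge\theta$ its \textit{strength}. The strength is finite because $P$ and $Q$ have the same support. A single flip is an amplifier of width $2$ and bias $\eps$.

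\begin{lemma} \label{lem:amplifier}
Fix $\gamma>0$, and let $k$ be an odd integer with $54\lambda^\gamma\le k\le56\lambda^\gamma$. For every $x\in[\eps,h]$ there is an amplifier with strength at least $x$, width at most $C_\gamma k$, and length at most
\[
C_\gamma k^5\,\frac{x^2\min\{1,x\}}{\eps^3},
\]
where $C_\gamma\ge1$ depends only on $\gamma$.
\end{lemma}
\begin{proof}
An outer program of width $w_1$ and length $n_1$ can be fed independent outputs of an amplifier of width $w_0$ and length $n_0$, using width $2w_1+w_0$ and length $n_1w_1n_0$. To do so, replace each outer step by $w_1$ blocks of $n_0$ flips. In block $i$, run the amplifier only if the outer state is $i$ and the outer step has not yet been made, and then make that step. While the amplifier runs, the position identifies the outer state. At other times we store the outer state and one flag. The block used depends only on earlier flips, so the outputs are independent and have the required law.

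We use two outer programs. Both compute odd functions, so both turn amplifiers into amplifiers.

The first is a walk started at $0$, absorbed at $\pm k$, and run for $2k^2+1$ steps. Its final position $Y$ is non-zero, and the output is the sign of $Y$. If the steps have mean $\theta$, reflection gives $\Pr(Y=y)/\Pr(Y=-y)=((1+\theta)/(1-\theta))^y$. The new bias is thus $\E\tanh(|Y|\artanh\theta)$. By Wald's identity, the mean absorption time of the walk without a time limit is $k\tanh(k\artanh\theta)/\theta\le k^2$. Hence $|Y|=k$ with probability at least $1/2$, and the new bias is at least
\[
\tfrac12\tanh(k\theta)\ge\tfrac13\min\{k\theta,1\}.
\]
This step multiplies the length by at most $9k^3$.

The second is the majority of $k$ bits, which we use only when $\theta\ge1/3$. By the Chernoff bound, its error is at most $(1-\theta^2)^{k/2}$. For $\theta\ge1/3$ we have $\ln(1+\theta)\le3s/4$, so this error is at most $e^{-ks/8}$. The new strength is at least $ks/8-\ln2\ge ks/16$. This step multiplies the length by at most $2k^2$.

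Let $j_1,j_2\ge0$ be the least integers with
\[
(k/3)^{j_1}\eps\ge\min\{x,1/3\},\qquad(k/16)^{j_2}/3\ge x.
\]
Starting from one flip, apply the walk $j_1$ times, which gives bias at least $\min\{x,1/3\}$. Then apply the majority $j_2$ times, noting that $j_2=0$ if $x\le1/3$. The resulting strength is at least $x$. Both $j_1$ and $j_2$ are at most $\lceil1/\gamma\rceil$, and each step adds $O(k)$ states. By minimality, $(k/3)^{j_1}\le k\min\{1,x\}/\eps$ and $(k/16)^{j_2}\le k\max\{1,x\}$. Substituting in the length bound $(9k^3)^{j_1}(2k^2)^{j_2}$ finishes the proof.
\end{proof}

\begin{lemma} \label{lem:counter}
Suppose there is an amplifier with width $w_0$, length $n_0$, bias $\theta$ and strength $s$. Then there is a deterministic $p$-pass test with error at most $\delta$ that uses $\lceil144h/(\theta s)\rceil n_0$ samples and at most $C_pw_0(1+h/s)^{1/p}$ states, where $C_p$ depends only on $p$.
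\end{lemma}
\begin{proof}
Let $Y$ be the sum of the outputs of the amplifier on $m=\lceil144h/(\theta s)\rceil$ consecutive blocks. We first check that
\begin{equation} \label{eq:concentration}
Q\big(|Y-m\theta|\ge m\theta/2\big)\le2e^{-m\theta s/72}\le\delta.
\end{equation}
If $s\le8$, then $s\le9\theta$, and Hoeffding's bound $2e^{-m\theta^2/8}$ suffices. If $s>8$, then $\theta>2/3$, and the event requires at least $m/4$ negative outputs. Its probability is then at most $2^me^{-sm/4}\le e^{-sm/8}$. In both cases we also have $m\theta\ge2/3$. Under $P$, the bound \eqref{eq:concentration} holds for $-Y$.

Put $r=\lceil(4m\theta)^{1/p}\rceil$. By Bertrand's postulate, there are primes $q_j\in(2^{j-1}r,2^jr]$ for $j\in[p]$. Their product $M$ satisfies $4m\theta\le M\le A_pm\theta$, where $A_p\ge4$ depends only on $p$. By the Chinese remainder theorem, there are integers $z_j$ with $\sum_jz_jM/q_j\equiv1\pmod M$. Hence
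\[
\frac YM\equiv\sum_{j=1}^p\frac{z_jY}{q_j}\pmod1.
\]

Let $B=\lceil2pA_p\rceil$. The test keeps a register holding a multiple of $1/B$ modulo $1$, initially zero. In pass $j$, it runs the amplifier on each block and computes $Y$ modulo $q_j$. At the end of the pass, it rounds $z_jY/q_j$ modulo $1$ to the nearest multiple of $1/B$, adds the result to the register, and clears the counter. This takes at most $Bq_pw_0$ states. Since $m\theta\le144h/s+1$, the number of states is as claimed.

The final register is within $1/(4A_p)$ of $Y/M$ modulo $1$. Under $Q$, outside the event in \eqref{eq:concentration}, we have $1/(2A_p)<Y/M<3/8$, so the register lies in $(0,1/2)$. Under $P$, it lies in $(1/2,1)$ with probability at least $1-\delta$. The test outputs $+1$ exactly when the register lies in $(0,1/2)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Take $\gamma=\eta/(p+5)$, take $k$ as in Lemma \ref{lem:amplifier}, and put
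\[
\rho=\frac12\left(\frac{S}{C_pC_\gamma k}\right)^p.
\]
If $C$ is large enough, the condition $S\ge C\lambda^\eta$ gives $\rho\ge1$. For an amplifier of width at most $C_\gamma k$ and strength at least $h/\rho$, the test of Lemma \ref{lem:counter} then has at most $S$ states.

If $\rho\ge\lambda$, a single flip is such an amplifier, and the test uses at most $145h/\eps^2$ samples. Otherwise, apply Lemma \ref{lem:amplifier} with $x=h/\rho\in[\eps,h]$. The bias of the amplifier is at least $1-e^{-x}\ge\min\{1,x\}/2$, so the number of samples is at most
\[
\frac{289h}{x\min\{1,x\}}\cdot C_\gamma k^5\frac{x^2\min\{1,x\}}{\eps^3}
=\frac{289C_\gamma k^5h^2}{\eps^3\rho}
=O\left(\frac{k^{p+5}h^2}{\eps^3S^p}\right).
\]
Since $k^{p+5}=O(\lambda^\eta)$, this proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: main}]
For (i), Theorem \ref{thm:constant} forces $S^p\ge n^{3\kappa-1-o(1)}$. Conversely, for any fixed $\zeta>0$, the bound \eqref{eq:upper} with small enough $\eta$ shows that $S=\lceil n^{(3\kappa-1+\zeta)/p}\rceil$ states suffice for large $n$.

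For (ii), we reduce to the coin problem in both directions. The random seed makes each simulation identical in all passes.

Choose an event $H$ with $\nu(H)>\mu(H)$. Map a sample $y$ to $+1$ with probability $\frac12+\frac12\ind_H(y)-\frac14(\mu(H)+\nu(H))$, and to $-1$ otherwise. This gives a coin with the fixed bias $(\nu(H)-\mu(H))/2$. By \eqref{eq:upper}, for every small fixed $\zeta>0$ and large $n$, error $e^{-h}$ is attainable with $h=n^{(1+p\sigma)/2-\zeta}$.

In the other direction, the bounds on the likelihood ratio imply that
\[
\chi_\pm=\frac{\mu+\nu}{2}\pm\frac{\nu-\mu}{2\theta}
\]
are probability measures for all $\theta<1$ close enough to $1$. The majority of some fixed odd number $m$ of flips with $\eps=1/2$ has such a bias $\theta$. Drawing from $\chi_+$ or $\chi_-$ according to this majority produces $\nu$ under $Q$ and $\mu$ under $P$. A test between $\mu$ and $\nu$ with $n$ samples and $S$ states therefore gives a coin test with $mn$ samples, $(m+1)S$ states and the same error. By \eqref{eq:lower}, error at most $e^{-h}$ requires $h^{2-\eta}=O(nS^p)$ for every fixed $\eta>0$, which completes the proof.
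\end{proof}

\section{Conclusion}

We determined the exponents of the sample complexity of the coin problem for every fixed number of passes. The number of states and the number of passes enter only through $S^p$. In particular, the threshold at bias $n^{-1/3}$ persists for any fixed number of passes, while the number of bits required below it is divided by $p$.

Our bounds leave a gap of $\lambda^{\pm\eta}$, and the upper bound assumes that $S$ is at least a small power of $\lambda$. Removing these factors, treating very small memories, and extending the high-confidence lower bound to a growing number of passes remain open.

\end{document}
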